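\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fone}{\texorpdfstring{\ensuremath{F_1}}{F1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\affdim}{affdim}
\DeclareMathOperator{\CCdim}{CCdim}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\supp}{supp}

\title{Convex Calibration Far Below the Rank\\
for the Multiset and Hierarchical \Fone{} Losses}
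\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For arbitrary subsets of $s$ labels, both the rank and the convex calibration
dimension of the \Fone{} loss are $\Theta(s^2)$. We show that this agreement
fails for two widely used forms of the measure, and we find the correct
dimensions.

The token-level \Fone{} loss compares multisets of at most $n$ tokens from a
vocabulary of size $r$. For $r\ge3$, its matrix $L_{r,n}$ has rank
$1+rn(n+1)/2$. Its calibration dimension is only $\Theta(rn)$, and for
$r\ge n+2\ge4$ we determine it up to an additive logarithm:
\[
 r(n-1)+1\;\le\;\CCdim(L_{r,n})\;\le\;r(n-1)+1+\lceil36\ln r\rceil .
\]
The upper bound comes from a polyhedral surrogate with linear regret transfer.
It uses about $n/2$ times fewer outputs than any method that estimates
conditional expectations.

For the hierarchical \Fone{} loss on any tree with $s$ labels, $w$ leaves and
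height at most $s/2$, the rank is $\Theta(s^2)$ and the calibration dimension
is $\Theta(sw)$. Among general hierarchies, the quadratic lower bound survives
exactly for those with an antichain of linear size.
\end{abstract}

\noindent\textbf{Keywords:} token-level \Fone{} $\cdot$ hierarchical \Fone{}
$\cdot$ convex calibration dimension $\cdot$ loss-matrix rank

\section{Introduction}

The \Fone{} score is often applied to objects with more structure than a set
of labels. In question answering and summarization it compares two bags of
tokens, counting repetitions. This is the SQuAD score and the ROUGE-1
F-measure \citep{rajpurkar2016,lin2004}, and ecologists know it as Bray--Curtis
similarity \citep{bray1957}. When labels form a taxonomy, it compares two
ancestor-closed sets \citep{kiritchenko2005}.

For unrestricted subsets of $s$ labels, \citet{zhang2026f1} proved that the
loss matrix has rank $s^2-s+2$ and that its convex calibration dimension lies
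between $\frac{2}{3\sqrt3}s^2-O(s)$ and $s^2-s+1$. Factoring the matrix and
estimating one conditional expectation per factor
\citep{nowak2019,zhang2020} is therefore optimal up to a constant. We ask how
far this conclusion extends:
\begin{enumerate}
 \item Does rank still give the order of the calibration dimension when labels
 can repeat or are arranged in a hierarchy?
 \item If not, how many outputs does a convex calibrated surrogate need?
\end{enumerate}

The first answer is no, and the calibration dimension can be as small as the
square root of the rank. To see why, fix the size of the predicted bag. A
factorization spends one coordinate on every possible copy of every token. The
best count for a token, however, is a weighted quantile, which a nonsmooth
loss can find with one coordinate. Comparing different sizes seems to require
the discarded information, but a perspective construction makes the comparison
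inside the convex problem. Our lower bounds show that little more can be saved.

\paragraph{Contributions.}
For bags of at most $n\ge2$ tokens from a vocabulary of size $r\ge3$, we prove
\[
 \rank(L_{r,n})=1+\frac{rn(n+1)}2,
 \qquad
 \CCdim(L_{r,n})=\Bigl(1+O\Bigl(\frac{\log r}{r}\Bigr)\Bigr)r(n-1),
\]
uniformly in $n$. The order $\Theta(rn)$ holds for every $r\ge1$. When
$r\ge n+2$, the two bounds differ by at most $\lceil36\ln r\rceil$. For
example, with $r=30{,}000$ and $n=100$ the calibration dimension lies between
$2{,}970{,}001$ and $2{,}970{,}373$, whereas a method based on conditional
expectations needs $151{,}500{,}000$ outputs.

For a hierarchy $P$ with $s$ labels whose largest antichain has size $w$, we
prove
\[
 \max\{s,\lfloor w/4\rfloor^2\}\le\CCdim(L_P)\le w(s-1)+1 .
\]
The upper bound of \citet{zhang2026f1} is the case $w=s$. Ours is exact for
$w=1$, and it is tight up to an absolute constant for every forest of height
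at most $s/2$.

\section{Setup and background}

Write $[s]=\{1,\dots,s\}$. We use $e_j$ for coordinate vectors, $\one$ for the
all-ones vector, and $|z|$ for the sum of the entries of $z\ge0$. Let $\cY$ be
a finite family of finite sets containing $\varnothing$ and at least one other
set. Its members serve both as outcomes $A$ and as reports $B$. The score and
loss matrices are
\[
 F(A,B)=\frac{2|A\cap B|}{|A|+|B|},\qquad
 F(\varnothing,\varnothing)=1,\qquad L(A,B)=1-F(A,B).
\]

A \emph{bag} is a vector $a\in\mathbb Z_+^r$. We identify it with the set
$\{(j,i):1\le i\le a_j\}$, so that two bags intersect in
$\sum_j\min(a_j,b_j)$ elements. The loss on all bags with $|a|\le n$ is denoted
by $L_{r,n}$.

A \emph{hierarchy} is a partial order $P$ on $s$ labels in which ancestors
precede descendants. An \emph{ideal} is an ancestor-closed set, and $L_P$ is
the loss on all ideals. For a forest, the largest antichain has size equal to
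the number of leaves, and the \emph{height} is the largest number of labels on
a root-to-leaf path.

For a distribution $p$ on $\cY$, let $\opt(p)$ be the set of reports minimizing
$p^\top L_{\cdot,B}$, and put $Q_B=\{p:B\in\opt(p)\}$. A convex surrogate of
dimension $d$ consists of a convex set $\cC\subseteq\R^d$ and convex functions
$\psi_A:\cC\to\R_+$ for $A\in\cY$. It is \emph{calibrated} if some link
$\pred:\cC\to\cY$ satisfies
\[
 \inf_{u:\,\pred(u)\notin\opt(p)}p^\top\psi(u)>\inf_u p^\top\psi(u)
 \qquad\text{for all }p.
\]
The least such $d$ is $\CCdim(L)$. We write $\affdim(L)$ for the dimension of
the affine hull of the columns of $L$.

Theorem~16 of \citet{ramaswamy2016} states that
$\CCdim(L)\ge|\supp p|-\mu-1$ for $p\in Q_B$, where $\mu$ is the dimension of
the space of directions $v$ with $p\pm\varepsilon v\in Q_B$ for small
$\varepsilon>0$. Following \citet{zhang2026f1}, we use it in the form
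\begin{equation}\label{eq:ties}
 \CCdim(L)\ge\affdim\{F_{\supp p,\,B}:B\in\opt(p)\}.
\end{equation}
Indeed, such a direction vanishes off the support. On the support it is
orthogonal to $\one$ and to all differences of optimal columns. These
differences are orthogonal to $p$ and $\one$ is not, so $\one$ imposes one
further independent constraint.

We also use the nonsingularity of a square Cauchy matrix $(1/(x_i+y_j))$ with
distinct $x_i$, distinct $y_j$ and positive denominators.

\section{Related work}

\paragraph{Rank and calibration for overlap scores.}
The closest work is \citet{zhang2026f1}. Our rank computation uses its
incidence--Cauchy factorization. Two of our lower bounds adapt its idea of a
core set that ties many reports on each outcome-cardinality layer. Its
exchangeable witness is unavailable here, because a later copy of a token, or
a descendant label, cannot occur without its predecessors. The \Fone{}
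surrogates of \citet{nowak2019} and \citet{zhang2020} estimate conditional
expectations. For $L_{r,n}$, the best earlier upper bound we know is the general
inequality $\CCdim\le\affdim$ \citep[Theorem~12]{ramaswamy2016}, which gives
$O(rn^2)$. For the Jaccard loss on unrestricted sets, the calibration dimension
is exponential \citep{zhang2026jaccard}.

\paragraph{Bayes-optimal decoding.}
Optimizing \Fone{} separately for each report size goes back at least to
\citet{dembczynski2011}. \citet{plaud2025} apply this decomposition to
hierarchical F-scores when the outcome is a single leaf. They study decoding
from a given distribution, rather than surrogate dimension.

\paragraph{Polyhedral surrogates.}
Dimension below the rank is known for the ordinal loss \citep{ramaswamy2016},
the tree-distance loss \citep{ramaswamy2015} and the abstain loss
\citep{ramaswamy2018}. The last construction uses binary codes of logarithmic
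length, as does one step of ours. Our surrogates are in the spirit of the
embeddings of \citet{finocchiaro2024}, and linear regret transfer is a general
feature of polyhedral losses \citep{frongillo2021}. Joining convex problems
through their perspectives is a standard device of disjunctive programming
\citep{balas1985,ceria1999}.

\section{Exact rank of the multiset \Fone{} loss matrix}

The rank computation of \citet{zhang2026f1} carries over to every family.

\begin{lemma}[Rank by layers]\label{lem:rank}
Let $\rho_k$ be the dimension of the span of the incidence vectors of the
$k$-element members of $\cY$. Then
\[
 \rank(F)=\rank(L)=1+\affdim(L)=1+\sum_{k\ge1}\rho_k .
\]
\end{lemma}

\begin{theorem}[Exact rank for bags]\label{thm:rank}
For every $n\ge1$,
\[
 \rank(L_{r,n})=
 \begin{cases}
 n+1,&r=1,\\
 (n+1)(n+2)/2,&r=2,\\
 1+rn(n+1)/2,&r\ge3.
 \end{cases}
\]
\end{theorem}

\noindent\emph{Proof sketch.}
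Bags of size $k$ use $rk$ ground elements. With three tokens available, any
copy of one token can be exchanged for the first copy of another, while the
third fills the remaining places. These exchanges give $\rho_k=rk$.

\begin{remark}[Conditional expectations need the full affine dimension]
\label{rem:linear}
Suppose that $M$ has $d$ rows and that some function of $Mp$ belongs to
$\opt(p)$ for every $p$. Then $d\ge\affdim(L)$. This is a form of the
linear-property bound of \citet{agarwal2015}.
\end{remark}

\noindent Appendix~\ref{app:rank} proves all three statements.

\section{Nearly matching bounds on convex calibration dimension}

\begin{theorem}[Calibration dimension for bags]\label{thm:main}
For all $r,n\ge2$,
\begin{align}
 \CCdim(L_{r,n})&\le\min\bigl\{rn,\ r(n-1)+1+\lceil36\ln r\rceil\bigr\},
 \label{eq:upper}\\
 \CCdim(L_{r,n})&\ge
 \max\Bigl\{n,\ r(n-1)+1-2r\Bigl\lfloor\frac n{r-1}\Bigr\rfloor\Bigr\}.
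 \label{eq:lower}
\end{align}
Moreover, $\CCdim(L_{1,n})=n$. Each dimension in \eqref{eq:upper} is attained by
a polyhedral surrogate and a link satisfying, for all $p$ and $u$,
\begin{equation}\label{eq:regret}
 p^\top L_{\cdot,\pred(u)}-\min_Bp^\top L_{\cdot,B}
 \le(rn+1)\Bigl(p^\top\psi(u)-\inf_{u'}p^\top\psi(u')\Bigr).
\end{equation}
\end{theorem}

\noindent\emph{Proof sketch.}
The surrogate of dimension $rn$ predicts $z_1,\dots,z_n\in\R_+^r$ with
$\sum_k|z_k|/k\le1$. Its losses are $\psi_0(z)=\sum_k|z_k|/k$ and
\begin{equation}\label{eq:surrogate}
 \psi_a(z)=1-\sum_{k=1}^n\frac2{|a|+k}\sum_{j=1}^r
 \min\Bigl(z_{kj},\,a_j\frac{|z_k|}k\Bigr),\qquad a\ne0.
\end{equation}
These convex functions are exactly the expected losses of a randomized report:
choose size $k$ with probability $|z_k|/k$, then round $kz_k/|z_k|$ to adjacent
integers, preserving its mean and its sum. Calibration follows.

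To save almost $r$ more coordinates, we superimpose the blocks for sizes one
and two and keep only a short code of the first. If the singleton weight is
spread out, reports of size two do at least as well on every outcome. If it is
concentrated on one token, the code determines the weight on the other tokens
within a factor of two. This is accurate enough to construct a randomized
report that again does at least as well.

For the lower bound, the core consists of several copies of one token. Outcomes
with at most two distinct tokens produce $r$ independent ties for each of
$n-1-2\lfloor n/(r-1)\rfloor$ report sizes. The bound $n$ comes from a
different witness, an energy minimizer on a chain of nested outcomes.

\noindent Appendices~\ref{app:upper} and~\ref{app:lower} contain the details.

\begin{corollary}\label{cor:main}
For $r\ge1$ and $n\ge2$, one has $\CCdim(L_{r,n})=\Theta(rn)$ with absolute
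constants. If $r\ge n+2$, then
\[
 0\le\CCdim(L_{r,n})-\bigl(r(n-1)+1\bigr)\le\lceil36\ln r\rceil .
\]
\end{corollary}

\noindent The floor in \eqref{eq:lower} vanishes for $r\ge n+2$. For every
$r\ge3$ the subtracted term is at most $3n$, so the lower bound is at least
$(1-6/r)\,r(n-1)$. For $r\le12$ the bound $n$ has the right order. This gives
the corollary and the estimate in the introduction.

\section{The hierarchical \Fone{} loss}

A hierarchy with no relations gives the loss studied by \citet{zhang2026f1}.
The next theorem describes what happens as relations are added.

\begin{theorem}[Calibration dimension for hierarchies]\label{thm:poset}
Let $P$ have $s$ labels and a largest antichain of size $w$. Then
\[
 \max\{s,\lfloor w/4\rfloor^2\}\le\CCdim(L_P)\le w(s-1)+1 .
\]
If $P$ is a forest of height $h$, then also
\[
 \CCdim(L_P)\ge\Bigl\lfloor\frac w4\Bigr\rfloor
 \Bigl\lfloor\frac{s-h}4\Bigr\rfloor,
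 \qquad \rank(L_P)\ge\frac{(s-h)^2}4 .
\]
In particular, forests with $h\le s/2$ have $\rank(L_P)=\Theta(s^2)$ and
$\CCdim(L_P)=\Theta(sw)$.
\end{theorem}

\noindent\emph{Proof sketch.}
Partition $P$ into $w$ chains and treat each chain as a token in
\eqref{eq:surrogate}. A rounded report that is not an ideal can be repaired
without lowering its score on any outcome. For the lower bounds involving $w$,
take two large incomparable parts of $P$. Labels in one part vary freely, while
the other part keeps the outcome size fixed. This creates $\Omega(w)$
independent ties at each of many report sizes.

\noindent The argument is completed in Appendix~\ref{app:poset}.

\begin{remark}[The two extremes]
Along any sequence of hierarchies, $\CCdim(L_P)=\Theta(s^2)$ if and only if
$w=\Theta(s)$. At the other extreme, Lemma~\ref{lem:rank} gives
$\affdim(L_P)\le s^2$, so always $\CCdim(L_P)\ge\sqrt{\affdim(L_P)}$. Two
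disjoint chains of length $s/2$ attain this square root up to a constant.
\end{remark}

\section{Conclusion}

The rank formula for \Fone{} extends to all set families, but the matching
lower bound on calibration dimension does not. For token-level \Fone{} over a
large vocabulary, asymptotically $n-1$ outputs per vocabulary item are necessary
and sufficient. Conditional expectations require $n(n+1)/2$.

Some gaps remain. We do not know whether the additive logarithm in
Corollary~\ref{cor:main} is needed, nor the leading coefficient of $n$ for fixed
$r\ge2$. Our bounds need not match for general partial orders or for forests of
height $s-o(s)$. They also do not improve the constant of \citet{zhang2026f1}
for unrestricted sets.

\appendix

\section{Proofs for the exact-rank results}\label{app:rank}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Write $F=\operatorname{diag}(1,K)$, with $K$ indexed by the nonempty members of
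$\cY$. Let $\Phi_{A,(k,i)}$ be the indicator that $|A|=k$ and $i\in A$. Then
$K=\Phi(C\otimes I)\Phi^\top$, where $C_{kk'}=2/(k+k')$. The matrix $C$ is
positive definite, being the Gram matrix of the functions
$\sqrt2\,x^{k-1/2}$ in $L^2(0,1)$. Hence $F\succeq0$ and
$\range K=\range\Phi$. As $\Phi$ is block diagonal by cardinality,
$\rank F=1+\sum_k\rho_k$.

Since $\sum_{k,i}\Phi_{A,(k,i)}/k=1$, there is $\xi_+$ with $K\xi_+=\one$. The
vector $\xi=(1,\xi_+)$ satisfies
\begin{equation}\label{eq:xi}
 F\xi=\one,\qquad \xi^\top\one=\xi^\top F\xi=1+\xi_+^\top K\xi_+>1 .
\end{equation}
All columns of $F$ lie in the hyperplane $\xi^\top x=1$, which misses the
origin. Thus $\affdim L=\affdim F=\rank F-1$. Finally, with $v=F^{1/2}\xi$,
\[
 L=F^{1/2}(vv^\top-I)F^{1/2}.
\]
The middle factor is invertible because $\|v\|_2>1$, and it preserves
$\range F$ because $v\in\range F$. Therefore $\rank L=\rank F$.
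\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For $r=1$ we have $\rho_k=1$. For $r=2$, list the bags $(i,k-i)$ by increasing
$i$. The first is nonempty, and each later one contains a new element $(1,i)$.
Hence $\rho_k=k+1$.

Let $r\ge3$, and let $x\in\R^{[r]\times[k]}$ be orthogonal to every incidence
vector of a bag of size $k$. For distinct $j,j',j''$ and $i\in[k]$, compare
\[
 ie_j+(k-i)e_{j''}\qquad\text{and}\qquad(i-1)e_j+e_{j'}+(k-i)e_{j''}.
\]
This gives $x_{j,i}=x_{j',1}$, so all entries of $x$ are equal. Their sum over a
bag is zero, so $x=0$ and $\rho_k=rk$. Now apply Lemma~\ref{lem:rank}.
\end{proof}

\begin{proof}[Verification of Remark~\ref{rem:linear}]
Each report $B$ is uniquely optimal at the point mass on $B$. Consequently
every $Q_B$ is full-dimensional, the loss columns are distinct, and no three
are collinear. Triple ties thus occur in codimension at least two. A generic
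segment between interior points of any two sets $Q_B$ changes optimum only at
full-support points with exactly two optimal reports.

Let $p$ be such a point, with optimal reports $B$ and $B'$, and suppose that
$Mv=0$ and $\one^\top v=0$. Then $v^\top(L_{\cdot,B}-L_{\cdot,B'})=0$.
Otherwise $p\pm\varepsilon v$ would have the same image under $M$ and different
unique optima. Summing along the segments shows that $v$ is orthogonal to the
span $W$ of all column differences. So $W+\R\one$ lies in the span of $\one$
and the rows of $M$. By \eqref{eq:xi}, $\xi$ is orthogonal to $W$ but not to
$\one$. Hence $\dim W+1\le d+1$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Joining relaxations}

A \emph{relaxation of dimension $d$} of a subfamily $\mathcal B\subseteq\cY$
consists of a convex cone $\cK\subseteq\R^d$ containing $0$, a linear
functional $\omega$, and concave functions $g_A:\cK\to\R$ with $g_A(0)=0$, one
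for each $A\in\cY$. We require two properties.
\begin{itemize}
 \item[(R1)] For each $B\in\mathcal B$, some $u\in\cK$ has $\omega(u)=1$ and
 $g_A(u)\ge F(A,B)$ for all $A$.
 \item[(R2)] For each $u\in\cK$, some $q\in\R_+^{\cY}$ has $|q|=\omega(u)$ and
 $g_A(u)\le\sum_Bq_BF(A,B)$ for all $A$.
\end{itemize}
A single report $B$ has the one-dimensional relaxation $\cK=\R_+$,
$\omega(u)=u$, $g_A(u)=uF(A,B)$.

\begin{lemma}\label{lem:join}
If $\cY$ is covered by subfamilies with relaxations of dimensions
$d_1,\dots,d_J$, then $\CCdim(L)\le d_1+\dots+d_J-1$.
\end{lemma}

\begin{proof}
Define
\[
 \cC=\Bigl\{u\in\prod_i\cK_i:\sum_i\omega_i(u_i)=1\Bigr\},
 \qquad \psi_A(u)=1-\sum_ig^{(i)}_A(u_i).
\]
The functions $\psi_A$ are convex, and $\cC$ is a convex subset of a
hyperplane, which we identify with $\R^{d_1+\dots+d_J-1}$. Adding the vectors
from (R2) gives a probability vector $q(u)$ with
$\psi_A(u)\ge\sum_Bq_B(u)L(A,B)\ge0$. Together with (R1), this shows that
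$\inf_up^\top\psi(u)$ equals $L^*:=\min_Bp^\top L_{\cdot,B}$.

Let $\pred(u)$ maximize $q_B(u)$. If every $q(u)$ has at most $N$ nonzero
entries, then
\begin{equation}\label{eq:transfer}
 p^\top\psi(u)-L^*
 \ge\sum_Bq_B(u)\bigl(p^\top L_{\cdot,B}-L^*\bigr)
 \ge\frac1N\bigl(p^\top L_{\cdot,\pred(u)}-L^*\bigr).
\end{equation}
We can always take $N=|\cY|$. For fixed $p$, the finitely many suboptimal
reports have regret bounded away from zero, so the surrogate is calibrated.
\end{proof}

\subsection{Reports of one size}

For bags, put $w=r$ and $C_j=\{j\}\times[n]$. For a hierarchy, partition $P$
into chains $C_1,\dots,C_w$; the least number of chains needed equals the size
of a largest antichain \citep{dilworth1950}. In both cases, an outcome $A$ meets
$C_j$ in an initial segment, whose length we call $a_j$.

\begin{lemma}\label{lem:layer}
For each report size $k\ge1$, the reports of size $k$ have the relaxation
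\[
 \cK=\Bigl\{z\in\R_+^w:z_j\le|C_j|\frac{|z|}k\ \text{for all }j\Bigr\},\qquad
 \omega(z)=\frac{|z|}k,\qquad
 g^k_A(z)=\frac2{|A|+k}\sum_j\min\Bigl(z_j,a_j\frac{|z|}k\Bigr).
\]
In \textup{(R2)}, at most $w$ reports are needed. For bags, $\cK=\R_+^r$.
\end{lemma}

\begin{proof}
Each $g_A^k$ is concave, and the count vector of a report gives equality in
(R1). By homogeneity, it suffices to check (R2) when $|z|=k$. The polytope
\[
 \{b:\lfloor z_j\rfloor\le b_j\le\lceil z_j\rceil\text{ for all }j,\ |b|=k\}
\]
has dimension at most $w-1$. Its vertices are integral, since a nonintegral
point has two fractional coordinates that can be moved in opposite directions.
Thus $z$ is a convex combination of at most $w$ integral points $b$ of this
polytope. As $a_j$ is an integer, $\min(\cdot,a_j)$ is affine on
$[\lfloor z_j\rfloor,\lceil z_j\rceil]$. Hence $g_A^k(z)$ is the same convex
combination of the values $g_A^k(b)$, for every $A$.

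Let $S_b$ contain the first $b_j$ elements of each $C_j$. Then
$g_A^k(b)=2|A\cap S_b|/(|A|+k)$. For bags, $S_b$ is a report and we are done.
For a hierarchy, repeatedly replace a member of $S_b$ by a missing ancestor.
This preserves the size and never decreases the intersection with an ideal.
The sum of positions in a fixed linear extension decreases at each step, so the
process ends at an ideal.
\end{proof}

Apply Lemma~\ref{lem:join} to the empty bag and the sizes $1,\dots,n$. This
yields the surrogate \eqref{eq:surrogate} and the bound
$\CCdim(L_{r,n})\le rn$ for all $r\ge1$. Equation~\eqref{eq:transfer} with
$N=rn+1$ gives \eqref{eq:regret}.

\subsection{Sharing coordinates between sizes one and two}

\begin{lemma}\label{lem:code}
For $r,n\ge2$, the bags of sizes one and two together have a relaxation of
dimension $r+1+d$, where $d=\lceil36\ln r\rceil$. In \textup{(R2)}, at most
$2r$ reports are needed.
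\end{lemma}

\begin{proof}
\emph{Step 1: Define the relaxation.}
Choose $c_1,\dots,c_r\in\{0,1\}^d$ with
\[
 d/3\le\|c_i-c_j\|_1\le2d/3\qquad(i\ne j).
\]
Such vectors exist. For independent uniform vectors, Hoeffding's inequality
bounds the failure probability of one pair by $2e^{-d/18}\le2/r^2$, and there
are fewer than $r^2/2$ pairs.

Let $\cK$ be the image of $\R_+^r\times\R_+^r$ under the linear map
\[
 (x,z)\longmapsto u=(y,\sigma,v)
 =\Bigl(z+\tfrac32x,\ |x|,\ \sum_ix_ic_i\Bigr).
\]
The \emph{fiber} of $u$ is the compact set of its nonnegative preimages. The
number $\tau=|z|/2=|y|/2-3\sigma/4$ is constant on the fiber. Put
\[
 \omega(u)=\sigma+\tau,\qquad
 g_a(u)=\max\{g_a^1(x)+g_a^2(z):(x,z)\text{ in the fiber of }u\}.
\]
Maximizing a concave polyhedral function over the fibers of a linear map gives
a concave polyhedral function. Property (R1) follows from
Lemma~\ref{lem:layer}.

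\smallskip\noindent\emph{Step 2: Reduce \textup{(R2)} to a coordinatewise
inequality.}
Both $g_a^1$ and $g_a^2$ vanish for $a=0$. For $m=|a|\ge1$,
\[
 g_a^1(x)+g_a^2(z)=\frac2{m+2}\sum_{i:\,a_i\ge1}
 \bigl[\kappa x_i+\min(z_i,\tau a_i)\bigr],
 \qquad\kappa=\frac{m+2}{m+1}\le\frac32 .
\]
Fix $u$. We will find one pair $x',z'\ge0$, with $\tau'=|z'|/2$ and
$|x'|+\tau'=\sigma+\tau$, such that
\begin{equation}\label{eq:dominate}
 \kappa x_i+\min(z_i,\tau\alpha)\le\kappa x_i'+\min(z_i',\tau'\alpha)
\end{equation}
for every $(x,z)$ in the fiber, every $i$, every $\alpha\ge1$ and every
$\kappa\in[0,3/2]$. Then $g_a(u)\le g_a^1(x')+g_a^2(z')$ for all $a$, and
Lemma~\ref{lem:layer} gives (R2) with at most $2r$ reports. We use the
implication
\begin{equation}\label{eq:light}
 \tfrac32x_i\le E\quad\Longrightarrow\quad
 \kappa x_i+\min(z_i,\tau\alpha)\le\min\bigl(y_i,(\tau+E)\alpha\bigr).
\end{equation}

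\smallskip\noindent\emph{Step 3: The singleton weight is spread out.}
Suppose that $x_i\le2\sigma/3$ for every $i$ throughout the fiber. Take $x'=0$
and any $z'\ge y$ with $|z'|=2(\tau+\sigma)$. This is possible because
$|y|=2\tau+3\sigma/2$. Now \eqref{eq:light} with $E=\sigma$ gives
\eqref{eq:dominate}.

\smallskip\noindent\emph{Step 4: The singleton weight is concentrated.}
Otherwise, fix $j$ such that $x_j>2\sigma/3$ somewhere in the fiber. Write
$\delta=\sigma-x_j$ at a general point of the fiber, and let $D<\sigma/3$ be
the minimum of $\delta$. The quantity
\[
 \|v-\sigma c_j\|_1=\sum_{i\ne j}x_i\|c_i-c_j\|_1
\]
is constant on the fiber and lies between $d\delta/3$ and $2d\delta/3$. Hence
$D\le\delta\le2D$ throughout the fiber. With $E=3D$, we obtain
\[
 E<\sigma,\qquad\tfrac32\delta\le E\le3\delta .
\]
Set
\[
 x'=(\sigma-E)e_j,\qquad z'=y+\bigl(2E-\tfrac32\sigma\bigr)e_j .
\]
Then $z_j'=z_j+2E-\frac32\delta\ge z_j+E$, so $z'\ge0$. Also $\tau'=\tau+E$, so
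the total weight is correct.

For $i\ne j$ we have $\frac32x_i\le\frac32\delta\le E$ and $z_i'=y_i$, so
\eqref{eq:light} applies. For $i=j$,
\[
 \min(z_j',\tau'\alpha)\ge\min(z_j,\tau\alpha)+E,
 \qquad
 \kappa(x_j-x_j')=\kappa(E-\delta)\le\tfrac32\cdot\tfrac23E=E .
\]
This proves \eqref{eq:dominate} in every coordinate.
\end{proof}

Join this relaxation with those for the empty bag and the sizes $3,\dots,n$.
The resulting dimension is
\[
 (r+1+d)+1+r(n-2)-1=r(n-1)+1+d,
\]
and again $N=rn+1$ is valid in \eqref{eq:transfer}. This completes the proof of
\eqref{eq:upper} and \eqref{eq:regret}.

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Nested outcomes}

The next proof uses the energy-minimization argument familiar from potential
theory.

\begin{lemma}\label{lem:chain}
If $\cY$ contains sets $A_0\subset A_1\subset\dots\subset A_n$ with $|A_m|=m$,
then $\CCdim(L)\ge n$.
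\end{lemma}

\begin{proof}
For $m,k\in[n]$, let
\[
 G_{mk}=F(A_m,A_k)=\frac{2\min(m,k)}{m+k}=\varphi(|\ln m-\ln k|),
 \qquad\varphi(x)=\frac2{1+e^x}.
\]
The proof of Lemma~\ref{lem:rank}, applied to the chain, shows that $G$ is
positive definite. Let $q$ minimize $q^\top Gq$ over probability vectors, and
let $\lambda>0$ be the minimum. The first-order conditions give
$(Gq)_k\ge\lambda$ for all $k$, with equality when $q_k>0$.

We claim that $q$ has full support. The function $\varphi$ is strictly
decreasing and strictly convex on $[0,\infty)$. Consider
$V(x)=\sum_mq_m\varphi(|x-\ln m|)$, which equals $\lambda$ at $\ln m$ for each
$m\in\supp q$. It is strictly convex between consecutive such points, and it
strictly decreases as $x$ moves outward from the extreme ones. Thus $q_k=0$
would give $(Gq)_k=V(\ln k)<\lambda$, a contradiction. It follows that
$Gq=\lambda\one$.

Give $A_0$ weight $\lambda$ and each $A_m$ weight $q_m$, and normalize to obtain
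$p$. The reports $A_0,\dots,A_n$ have equal expected scores. They are optimal,
because a report $B$ of size $k$ satisfies
$F(A_m,B)\le F(A_m,A_{\min(k,n)})$ for every $m$. Their restricted score
columns form the nonsingular matrix $\operatorname{diag}(1,G)$, so
\eqref{eq:ties} gives the claim.
\end{proof}

The bags $me_1$ give $\CCdim(L_{r,n})\ge n$. With the upper bound $rn$, this
settles the case $r=1$.

\subsection{Balanced layers}

The following criterion extends the tie calculation of \citet{zhang2026f1}. It
allows unequal core marginals and labels outside the tie.

\begin{lemma}\label{lem:balance}
Let $\pi$ be a finite nonnegative measure on outcomes of size $m\ge1$, with
marginals $\pi(i)=\sum_{A\ni i}\pi_A$. Let $T$ and $O$ be disjoint and let
$\beta>0$. Suppose that $\pi(i)\ge\beta$ on $T$, that $\pi(i)=\beta$ on $O$,
that $\pi(i)\le\beta$ elsewhere, and that
\[
 \sum_{i\in T}(\pi(i)-\beta)=m\beta .
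\]
Then $\sum_A\pi_AF(A,B)\le2\beta$ for every report $B$, with equality if
$T\subseteq B\subseteq T\cup O$.
\end{lemma}

\begin{proof}
The total score is
\[
 \frac2{m+|B|}\Bigl(\beta|B|+\sum_{i\in B}(\pi(i)-\beta)\Bigr).
\]
The last sum is at most $m\beta$, with equality for the stated reports.
\end{proof}

\subsection{The witness for bags}

\begin{proof}[Proof of the second bound in \eqref{eq:lower}]
Put
\[
 t=\Bigl\lfloor\frac n{r-1}\Bigr\rfloor+1,\qquad H=n-2t+1 .
\]
We must show that $\CCdim(L_{r,n})\ge rH+1$. By Lemma~\ref{lem:chain}, we may
assume $H\ge1$.

\smallskip\noindent\emph{Step 1: Construct the distribution.}
Let the core $T$ be the first $t$ copies of token $1$. Let $O$ contain the next
$t$ copies of token $1$ and the first $t$ copies of every other token. For each
of the $H$ sizes $m=2t,\dots,n$, put $\theta_m=m/(t(r-1))$, which lies in
$(0,1)$. Define $\pi_m$ by the weights
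\[
 1\ \text{ on }me_1,\qquad
 \theta_m\ \text{ on }te_1+(m-t)e_j,\qquad
 1-\theta_m\ \text{ on }me_j\qquad(2\le j\le r).
\]
Each element of $T$ has marginal $1+(r-1)\theta_m=1+m/t$. Since $m\ge2t$, each
element of $O$ has marginal $1$. All remaining marginals are at most $1$. Thus
Lemma~\ref{lem:balance} applies with $\beta=1$. Add the measures $\pi_m$, put
weight $2H$ on the empty bag, and normalize to obtain $p$.

\smallskip\noindent\emph{Step 2: Exhibit optimal reports.}
Before normalization, every report scores at most $2H$. Equality holds for the
empty bag and for all bags
\[
 B_c=te_1+c,\qquad c\in\{0,\dots,t\}^r,\quad|c|\le H .
\]
These are valid reports because $t+H\le n$.

\smallskip\noindent\emph{Step 3: Count independent ties.}
For $f\in\R^{\supp p}$, define an $H\times r$ matrix $\Lambda f$, with rows
$m=2t,\dots,n$, by
\begin{align*}
 (\Lambda f)_{m,1}&=\tfrac12\bigl[f(me_1)-f(te_1+(m-t)e_2)+f(me_2)\bigr],\\
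 (\Lambda f)_{m,j}&=\tfrac12f(me_j)\qquad(j\ge2).
\end{align*}
For $j\ge2$, the bag $B_c$ meets $me_1$, $te_1+(m-t)e_j$ and $me_j$ in
$t+c_1$, $t+c_j$ and $c_j$ elements, respectively. The linear map $\Lambda$
therefore sends its restricted score column to
\[
 \gamma_{|c|}\,c^\top,\qquad\text{where}\quad
 \gamma_\ell=\Bigl(\frac1{m+t+\ell}\Bigr)_{m=2t}^n .
\]

Fix $\ell\in[H]$. Since $1\le\ell\le n<rt$, for any $i\ne j$ there is
$c\in\{0,\dots,t\}^r$ with $|c|=\ell$, $c_i\ge1$ and $c_j\le t-1$. The vector
$c-e_i+e_j$ is also admissible. So the span of the admissible vectors of sum
$\ell$ contains every $e_i-e_j$ and a vector of nonzero sum, and hence equals
$\R^r$. The vectors $\gamma_1,\dots,\gamma_H$ form a nonsingular Cauchy matrix.
The matrices $\gamma_{|c|}c^\top$ therefore span $\R^{H\times r}$.

The choice $c=0$ gives the zero matrix, so the restricted columns of the $B_c$
have affine dimension at least $rH$. They all vanish at the empty outcome,
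while the column of the empty report does not. That column adds one dimension,
and \eqref{eq:ties} gives $rH+1$.
\end{proof}

\section{Proofs for hierarchies}\label{app:poset}

\begin{lemma}[Two branches]\label{lem:branches}
Let $U$ be an ideal of $P$. Let $X,Y\subseteq U$ be disjoint sets of size at
least $R\ge1$, each closed under taking descendants within $U$. Then
$\rank(L_P)\ge(R+1)^2$. If $X$ contains $v$ maximal elements of $U$, where
$2\le v\le\lfloor R/2\rfloor+1$, then
\[
 \CCdim(L_P)\ge(v-1)\lfloor R/2\rfloor .
\]
\end{lemma}

\begin{proof}
List $X$ as $x_1,x_2,\dots$ and $Y$ as $y_1,y_2,\dots$, with descendants before
ancestors. Write $X_i$ and $Y_j$ for the initial segments of these lists.

\smallskip\noindent\emph{Step 1: Bound the rank.}
The $(R+1)^2$ sets $U\setminus(X_i\cup Y_j)$, $0\le i,j\le R$, are distinct
ideals. Order those of a fixed positive size by decreasing $j$. Each one after
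the first contains a label $y_{j+1}$ absent from its predecessors, so their
incidence vectors are independent. Lemma~\ref{lem:rank} gives the rank bound,
with its additive $1$ accounting for the empty ideal if that occurs.

\smallskip\noindent\emph{Step 2: Construct the distribution.}
We may assume that $I=X_v$ consists of maximal elements of $U$. Then
$U\setminus(S\cup Y_j)$ is an ideal for all $S\subseteq I$ and $j\le R$. Put
\[
 H=\lfloor R/2\rfloor,\qquad \ell=H+1-v,\qquad
 O=I\cup Y_\ell,\qquad T=U\setminus O,\qquad N=|U| .
\]
Note that $\ell\ge0$ and $|O|=H+1$. For each $b=H+1,\dots,2H$, let $m=N-b\ge1$
and define a measure $\pi_b$ on ideals of size $m$ in two parts:
\begin{itemize}
 \item put weight $m$ on $U\setminus X_b$;
 \item distribute weight $N$ according to the law of
 $U\setminus(S\cup Y_{b-|S|})$, where $S$ contains each element of $I$
 independently with probability $b/N\in(0,1)$.
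\end{itemize}
A label in $I$ is absent from the first part and has marginal $N(1-b/N)=m$. A
label in $Y_\ell$ is present in the first part and absent from the second,
because $b-|S|\ge\ell$. Its marginal is also $m$. Labels in $X\setminus I$ have
marginal at least $N$, labels in $U\setminus X$ have marginal at least $m$, and
labels outside $U$ have marginal zero. Finally,
\[
 \sum_{i\in T}(\pi_b(i)-m)=\sum_{i\in U}(\pi_b(i)-m)=m(m+N)-Nm=m^2 .
\]
Thus Lemma~\ref{lem:balance} applies with $\beta=m$. Let $p$ be proportional to
$\sum_b\pi_b$. Every ideal between $T$ and $U$ is optimal under $p$.

\smallskip\noindent\emph{Step 3: Count independent ties.}
Fix $c\in[H]$ and $i\in\{2,\dots,v\}$. As $O\setminus\{x_1,x_i\}$ has $H-1$
elements, we can choose $\{x_1,x_i\}\subseteq S\subseteq I$ and $j\le\ell$ so
that $B=U\setminus(S\cup Y_j)$ has size $|T|+c-1$. Both $B\cup\{x_1\}$ and
$B\cup\{x_i\}$ are optimal ideals. Their score columns differ by
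\[
 A\longmapsto\frac{2(\one\{x_1\in A\}-\one\{x_i\in A\})}{|A|+|T|+c}.
\]
Evaluate these differences at the outcomes $U\setminus(\{x_{i'}\}\cup Y_{b-1})$
for $2\le i'\le v$ and $H<b\le2H$, all of which lie in $\supp p$. The resulting
square matrix has entries
\[
 \frac{2\cdot\one\{i=i'\}}{N-b+|T|+c}.
\]
It consists of $v-1$ nonsingular Cauchy blocks of order $H$. The bound now
follows from \eqref{eq:ties}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poset}]
\emph{General hierarchies.}
Use Lemma~\ref{lem:layer} for the sizes $1,\dots,s-1$, and one-dimensional
relaxations for the reports $\varnothing$ and $P$. Lemma~\ref{lem:join} gives
the upper bound $w(s-1)+1$.

The initial segments of a linear extension are ideals, so
Lemma~\ref{lem:chain} gives the lower bound $s$. If $w\ge4$, let $U$ be the
ideal generated by a largest antichain, and let $X,Y$ be disjoint subsets of
that antichain of size $R=\lfloor w/2\rfloor$. Lemma~\ref{lem:branches} with
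$v=\lfloor w/4\rfloor+1$ gives $\lfloor w/4\rfloor^2$.

\smallskip\noindent\emph{Forests.}
We may assume $h<s$. Put $R=\lceil(s-h)/2\rceil$. Number the leaves in
depth-first order, so that the leaves in the subtree of each label form an
interval of $[w]$. Let $X^{(i)}$ contain the labels whose interval lies in
$\{1,\dots,i\}$, and let $Y^{(i)}$ contain those whose interval lies in
$\{i+1,\dots,w\}$. These two sets are disjoint and descendant-closed, and
together they contain every leaf.

Each label off the path to leaf $i$ lies in $X^{(i-1)}$ or in $Y^{(i)}$. Hence
\[
 |X^{(i-1)}|+|Y^{(i)}|\ge s-h\ge2R-1 .
\]
Since $X^{(0)}=\varnothing$ and $X^{(w)}=P$, there is a least $i\ge1$ with
$|X^{(i)}|\ge R$. For this $i$ we also have $|Y^{(i)}|\ge R$.
Lemma~\ref{lem:branches} with $U=P$ gives
$\rank(L_P)\ge(R+1)^2\ge(s-h)^2/4$.

The remaining bound is trivial for $w<4$, so suppose $w\ge4$. One of the two
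sets contains at least $\lceil w/2\rceil\ge\lfloor w/4\rfloor+1$ leaves; call
it $X$. A root-to-leaf path contains only one leaf, so $s-h\ge w-1$ and
$\lfloor R/2\rfloor\ge\lfloor w/4\rfloor$. We may therefore take
$v=\lfloor w/4\rfloor+1$ in Lemma~\ref{lem:branches}, which gives
\[
 \CCdim(L_P)\ge\lfloor w/4\rfloor\lfloor R/2\rfloor
 \ge\lfloor w/4\rfloor\lfloor(s-h)/4\rfloor .
\]
For $h\le s/2$ this is $\Omega(sw)$ when $w\ge8$, and the bound $s$ covers
$w<8$. Lemma~\ref{lem:rank} gives $\rank(L_P)\le s^2+1$.
\end{proof}

\end{document}
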